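# Random preconditioners in the stochastic Douglas–Rachford splitting method for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic preconditioned Douglas–Rachford method of Dong, Bredies and Sun updates one dual block per iteration, but it treats the whole primal linear system with a deterministic feasible preconditioner. We ask whether one step of a randomized linear solver, such as the relaxation of a single coordinate, can be used instead. We prove that it can, with no error control and for arbitrary step sizes, if the resolvents are sampled at a sufficiently low rate. The admissible rate depends on two second-moment constants of the solver, and not on how fast the solver converges. We obtain almost sure weak convergence in Hilbert spaces and $\mathcal O(1/K)$ ergodic rates. Counterexamples show that the sampling condition is optimal up to an absolute constant, and that the result fails for general monotone inclusions.

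**Key words.** Douglas–Rachford splitting, saddle-point problems, random preconditioners, randomized Gauss–Seidel method, almost sure convergence.

**MSC codes.** 65K10, 65F08, 90C15, 90C25.

## 1 Introduction

The Douglas–Rachford (DR) method [10, 17] finds a zero of a sum of two maximal monotone operators and converges for every positive step size. We consider it for the problem

$$
\min_{x\in\mathbb X}\max_{y\in\mathbb Y}\mathcal L(x,y),\qquad \mathcal L(x,y):=\mathcal F(x)+\sum_{i=1}^n\big(\langle\mathcal K_ix,y_i\rangle-\mathcal G_i(y_i)\big).\tag{1.1}
$$

The spaces $\mathbb X$ and $\mathbb Y=\prod_i\mathbb Y_i$ are separable real Hilbert spaces. The functions $\mathcal F,\mathcal G_i$ are proper, convex and lower semicontinuous, and $\mathcal K=(\mathcal K_1,\dots,\mathcal K_n)$ is bounded and linear. We assume that a saddle point exists, and write $\mathcal P(x)=\mathcal F(x)+\sum_i\mathcal G_i^*(\mathcal K_ix)$ for the primal objective.

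With step sizes $\sigma,\tau>0$, each DR iteration solves a system $Tx=b$, where

$$T:=I+\sigma\tau\mathcal K^*\mathcal K .$$

Inexact solutions usually require summable or relative error bounds [10, 11]. Bredies and Sun [4] showed that one warm-started step $x\mapsto x+M^{-1}(b-Tx)$ suffices if $M$ is *feasible*, that is, self-adjoint with $M\succeq T$. Dong, Bredies and Sun [9] combined this with random sampling of the dual blocks. Their iteration evaluates only one of the $n$ dual resolvents, but its linear step still involves all of $T$. An epoch therefore contains $n$ full linear steps, against one in the deterministic method.

This raises the question: *can the preconditioner be random as well?* The obvious candidate is to relax one random coordinate of $Tx=b$. Such a step has rank one, so the proximal point interpretation used in [3, 4, 9] is lost. It can also make the unsampled method diverge (Proposition 2). We show that sampling the resolvents restores convergence.

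Our results are the following.

First, we describe a randomized solver by its mean $M^{-1}$ and two constants $\omega<2$ and $\nu\ge1$. For coordinate relaxation in $\mathbb R^m$, $\omega$ is the relaxation factor and $\nu=m$. Let the $j$-th resolvent be used with probability $p_j$ and relaxation $\rho_j$. We prove almost sure weak convergence under the condition

$$\nu\,\max_j\rho_jp_j\le\tfrac1{40}\,(2-\omega)\big(2-\max_j\rho_j\big).$$

Neither the step sizes nor the condition number of $M^{-1}T$ enter, and $\mathcal F$ need not be separable.

Second, we prove $\mathcal O(1/K)$ rates for the expected restricted primal-dual gap and the primal error.

Third, we show that $\frac1{40}$ cannot be replaced by any number above $\frac12$. If $\partial\mathcal F$ is replaced by a general monotone operator, no positive constant works.

Finally, we verify the assumptions for several solvers. For a determinantal block Gauss–Seidel step, the inexactness costs only a term proportional to an average of the tail eigenvalues of $T$.

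The closest earlier result we know is due to Gao, Xu and Zhang [12]. They update random blocks from a fixed partition of the primal variables in an augmented Lagrangian, and damp a full multiplier update in proportion to the number of blocks. For plain coordinate steps this gives a rate of the same type as ours, and we claim no better rate in that case. Here the multipliers are sampled too, and the number of blocks is replaced by $\nu$. The solver may be over-relaxed or nonlinear, and may draw from exponentially many overlapping subspaces.

The stochastic primal-dual methods in [5, 7, 21] use extrapolation or correction terms and restrict the step sizes. Sun, Luo and Ye [19] prove convergence of the expected iterates of randomly permuted ADMM on linear systems. For deterministic linearized ADMM, the constant in the feasibility condition can be lowered from $1$ to any number above $\frac34$, and not below $\frac34$ [16]. Our theorem admits every constant above $\frac12$ at a suitable sampling rate.

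Section 2 introduces the method. Section 3 proves almost sure convergence, and Section 4 gives the rates. Section 5 contains the counterexamples, Section 6 treats particular solvers, and Section 7 concludes.

## 2 Preconditioned DR with random preconditioners

For a positive semidefinite operator $C$ we write $\|x\|_C^2=\langle Cx,x\rangle$. We use standard facts about proximal maps, Moreau envelopes and maximal monotone operators from [2].

### 2.1 The doubly stochastic preconditioned DR (DSPDR) method

Let $B_k=B(\cdot,\eta_k):\mathbb X\to\mathbb X$, where $B$ is jointly measurable and the $\eta_k$ are independent and identically distributed (i.i.d.). Linearity is not required. We assume that there are a bounded, self-adjoint, strongly positive operator $M$ and constants $\omega\in(0,2)$ and $\nu$ such that, for all $g\in\mathbb X$,

$$
\mathbb E B_k(g)=M^{-1}g,\qquad \mathbb E\|B_k(g)\|_T^2\le\omega\|g\|_{M^{-1}}^2,\qquad \mathbb E\|B_k(g)\|_M^2\le\nu\|g\|^2_{M^{-1}}.\tag{2.1}
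$$

The first two conditions imply that the solver reduces an error $e$ in the energy norm:

$$\mathbb E\|e-B_k(Te)\|_T^2\le\|e\|_T^2-(2-\omega)\|Te\|_{M^{-1}}^2 .$$

Jensen's inequality gives $\nu\ge1$. For projection methods, $\nu$ is the constant known from accelerated randomized solvers [13, 20].

The basic example is coordinate relaxation in $\mathbb R^m$:

$$
B_k(g)=\omega\,\frac{g_l}{T_{ll}}\,e_l,\qquad l\text{ uniform in }\{1,\dots,m\}.\tag{2.2}
$$

It satisfies (2.1) with equalities for $M=\frac m\omega\operatorname{diag}T$ and $\nu=m$.

Let $\chi_k=(\chi_{k,0},\dots,\chi_{k,n})\in\{0,1\}^{n+1}$ be i.i.d. and independent of $(\eta_k)_k$, with $p_j:=\mathbb E\chi_{k,j}>0$. The components of $\chi_k$ may be dependent. Fix relaxation parameters $\rho_j\in(0,2)$ and a deterministic initial point $(x^0,\bar x^0,\bar y^0)$. The method is

$$
\left\{\begin{aligned}
y_i^k&=\bar y_i^k+\tau\mathcal K_ix^k,\\
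x^k_{\rm test}&=(I+\sigma\partial\mathcal F)^{-1}(2x^k-\bar x^k)&&\text{if }\chi_{k,0}=1,\\
y^k_{{\rm test},i}&=(I+\tau\partial\mathcal G_i)^{-1}(2y_i^k-\bar y_i^k)&&\text{if }\chi_{k,i}=1,\\
\bar x^{k+1}&=\bar x^k+\chi_{k,0}\,\rho_0\,(x^k_{\rm test}-x^k),\\
\bar y_i^{k+1}&=\bar y_i^k+\chi_{k,i}\,\rho_i\,(y^k_{{\rm test},i}-y_i^k),\\
x^{k+1}&=x^k+B_k\big(\bar x^{k+1}-\sigma\mathcal K^*\bar y^{k+1}-Tx^k\big).
\end{aligned}\right.\tag{DSPDR}
$$

The transitional variables $x_{\rm test}$ and $y_{{\rm test},i}$ are all evaluated at $k=0$. Afterwards the inactive ones keep their values.

If $B_k=M^{-1}$, $\chi_{k,0}=1$, and exactly one dual block is active, this is the partially relaxed method of [9] with $N_2=I$, up to a shift in the index of $x$.

Our sampling condition is

$$
\nu d\le\tfrac1{40}(2-\omega)(2-\rho),\qquad\text{where }\ d:=\max_j\rho_jp_j,\quad\rho:=\max_j\rho_j.\tag{2.3}
$$

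It implies $d\le\frac1{10}$. We write $\mathbb E^k$ for the conditional expectation given $(\chi_l,\eta_l)_{l<k}$.

### 2.2 A compact form

Number the blocks of $\mathbb X\times\mathbb Y$ by $0,\dots,n$, and put

$$
A_0=I,\quad A_i=\sqrt{\sigma\tau}\,\mathcal K_i,\quad h_0=\sigma\mathcal F,\quad h_i=\sigma\mathcal G_i^*(\cdot/\sqrt{\sigma\tau}),\quad w=\big(\bar x,-\sqrt{\sigma/\tau}\,\bar y\big).
$$

With $A=(A_0,\dots,A_n)$ and $h(z)=\sum_jh_j(z_j)$, we have

$$A^*A=T,\qquad A^*w=\bar x-\sigma\mathcal K^*\bar y,\qquad h(Ax)=\sigma\mathcal P(x).$$

To a state $u=(x,w)$ we attach the vectors

$$
v=Ax-w,\qquad z=\operatorname{prox}_h(w+2v),\qquad s=w+2v-z,\qquad r=z-Ax=v-s.\tag{2.4}
$$

Then $s\in\partial h(z)$ and $s=\nabla\phi(w+2v)$, where $\phi$ is the Moreau envelope of $h$ with parameter one. By Moreau's identity, $z_0$ and $\sqrt{\tau/\sigma}\,s_i$ are the resolvent values in DSPDR.

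Let $\mathbf D_k=\operatorname{Diag}[\rho_j\chi_{k,j}I]_j$ and $\mathbf D=\mathbb E\mathbf D_k$. The method consists of a *resolvent step* followed by a *linear step*:

$$
\begin{aligned}
w^{k+1}&=w^k+\mathbf D_kr^k,&\tilde v^k&=v^k-\mathbf D_kr^k,\\
x^{k+1}&=x^k+\delta^k,\quad\delta^k=B_k(-A^*\tilde v^k),\qquad&v^{k+1}&=\tilde v^k+A\delta^k.
\end{aligned}\tag{2.5}
$$

Put $S=AM^{-1}A^*$. Conditionally on the past and on $\chi_k$, (2.1) gives

$$
\mathbb E A\delta^k=-S\tilde v^k,\qquad\mathbb E\|A\delta^k\|^2\le\omega\|\tilde v^k\|_S^2,\qquad\mathbb E\|\delta^k\|_M^2\le\nu\|\tilde v^k\|_S^2.\tag{2.6}
$$

In particular, all iterates are square integrable. We measure states in the norm $\|u\|_{\mathbf M}^2=\|x\|_M^2+\|w\|^2_{\mathbf D^{-1}}$.

Let $\mathbb F=\{u:A^*v=0,\ v\in\partial h(Ax)\}$. By the optimality conditions, $u\in\mathbb F$ exactly when $\bar x=x+\sigma\mathcal K^*y$ and $\bar y=y-\tau\mathcal Kx$ for a saddle point $(x,y)$.

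We *normalize at* $u^*\in\mathbb F$ by subtracting $u^*$ from the state and replacing $h$ with

$$h(Ax^*+\cdot)-h(Ax^*)-\langle v^*,\cdot\rangle.$$

This preserves (2.4)–(2.6) and leaves $r^k$ and $\delta^k$ unchanged. After normalization, all $h_j$ and $h_j^*$ are nonnegative and vanish at zero. Hence

$$
0\le\phi\le\tfrac12\|\cdot\|^2,\qquad\langle z,s\rangle=h(z)+h^*(s)\ge0.\tag{2.7}
$$

## 3 Almost sure convergence of DSPDR

We start with the quadratic part of the Lyapunov function. Define

$$\Theta(u)=\tfrac12\|v\|^2-\tfrac12\|w\|^2,\qquad\Phi(u)=\tfrac12\|u\|^2_{\mathbf M}+\Theta(u).$$

**Lemma 1.** *We have*

$$
\mathbb E^k\Theta(u^{k+1})-\Theta(u^k)\le-\langle Ax^k,\mathbf Dr^k\rangle-\frac{2-\omega}2\,\mathbb E^k\|\tilde v^k\|_S^2,\tag{3.1}
$$

$$
\mathbb E^k\Phi(u^{k+1})-\Phi(u^k)\le-\langle z^k,s^k\rangle-\sum_j\frac{2-\rho_j}2\|r_j^k\|^2+\frac{\nu+\omega-2}2\,\mathbb E^k\|\tilde v^k\|_S^2.\tag{3.2}
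$$

*Both are equalities if (2.1) holds with equalities.*

*Proof.* We omit the index $k$. The resolvent step changes $\Theta$ by $-\langle v+w,\mathbf D_kr\rangle=-\langle Ax,\mathbf D_kr\rangle$. The linear step changes it by $\langle\tilde v,A\delta\rangle+\frac12\|A\delta\|^2$. Now (2.6) gives (3.1).

The expected change of $\frac12\|x\|_M^2$ is at most

$$-\langle Ax,v-\mathbf Dr\rangle+\tfrac\nu2\mathbb E^k\|\tilde v\|_S^2.$$

The expected change of $\frac12\|w\|^2_{\mathbf D^{-1}}$ equals $\langle w,r\rangle+\frac12\sum_j\rho_j\|r_j\|^2$. Expanding $\langle z,s\rangle=\langle Ax+r,v-r\rangle$ gives

$$\langle w,r\rangle=\langle Ax,v\rangle-\langle z,s\rangle-\|r\|^2.$$

When we add these two changes to (3.1), the terms containing $Ax$ cancel, and (3.2) follows. ∎

A feasible preconditioner has $\nu=1$ and $\omega\le1$, so the last term of (3.2) is nonpositive. For coordinate relaxation its coefficient is about $m/2$. We need to bound this term by the residuals $r^k$, without using the convergence rate of the solver.

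To this end, introduce the commuting self-adjoint operators

$$L=d\,(S+dI)^{-1},\qquad H=I-L,\qquad Q=H-L+6LH.$$

They satisfy

$$
0\preceq L,H\preceq I,\qquad LS=dH,\qquad A^*LA\preceq dM.\tag{3.3}
$$

For the last relation, put $C=AM^{-1/2}$. Then $S=CC^*$ and $C^*(CC^*+dI)^{-1}C\preceq I$. We now define

$$U(u)=\phi(w+2Lv)+\tfrac12\langle Qv,v\rangle.$$

For $L=I$ this would be the augmented Lagrangian $\phi(Ax+v)-\frac12\|v\|^2$. Function values play a similar role in [12]. For $L=0$ the quadratic term would be the least-squares energy minimized by the solver. The filter $L$ selects the first form for components that the solver damps at a rate below $d$, and the second form for the others.

**Lemma 2.** *We have*

$$
\mathbb E^kU(u^{k+1})-U(u^k)\le(11d+6d^2)\|r^k\|^2-\Big(\frac{2-\omega}2-2\nu d\Big)\mathbb E^k\|\tilde v^k\|_S^2.\tag{3.4}
$$

*Proof.* The map $2\nabla\phi-I$ is nonexpansive. The points $w+2Lv$ and $w+2v$ differ by $-2Hv$, so

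$$\|\nabla\phi(w+2Lv)-s+Hv\|\le\|Hv\|.$$

Since $s=v-r$, every state satisfies

$$
\nabla\phi(w+2Lv)=Lv+t,\qquad\|t\|\le\|r\|+\|Hv\|.\tag{3.5}
$$

We again omit $k$, and use tildes for quantities at the intermediate state $\tilde u=(x^k,w^{k+1})$.

*The resolvent step.* With $\Delta=\mathbf D_kr$, the argument of $\phi$ changes by $(H-L)\Delta$. As $\nabla\phi$ is 1-Lipschitz,

$$
U(\tilde u)-U(u)\le\big\langle(H-L)(Lv+t)-Qv,\Delta\big\rangle+\tfrac12\big\langle((H-L)^2+Q)\Delta,\Delta\big\rangle.
$$

From $H+L=I$ we obtain

$$(H-L)L-Q=-(H+5L)H,\qquad(H-L)^2+Q=2(I-L^2)\preceq2I.$$

The vector paired with $\Delta$ in the first term therefore has norm at most $\|r\|+6\|Hv\|$. Moreover, $\|\mathbb E^k\Delta\|\le d\|r\|$ and $\mathbb E^k\|\Delta\|^2\le2d\|r\|^2$. Since $v=\mathbb E^k\tilde v+\mathbf Dr$, we also have $\|Hv\|\le\mathbb E^k\|H\tilde v\|+d\|r\|$. Together these give

$$
\mathbb E^kU(\tilde u)-U(u)\le(3d+6d^2)\|r\|^2+6d\|r\|\,\mathbb E^k\|H\tilde v\|.\tag{3.6}
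$$

This step does not increase the residual. In an inactive block, $\tilde r_j=r_j$. In an active block, firm nonexpansiveness of $\operatorname{prox}_{h_j}$ gives $\|\tilde r_j-r_j\|^2\le-\rho_j\langle\tilde r_j-r_j,r_j\rangle$, and so

$$
\|\tilde r_j\|^2\le\|r_j\|^2-(2/\rho_j-1)\|\tilde r_j-r_j\|^2\le\|r_j\|^2.\tag{3.7}
$$

*The linear step.* With $a=A\delta$, the argument of $\phi$ changes by $2La$. Thus

$$
U(u^{k+1})-U(\tilde u)\le\big\langle(2L^2+Q)\tilde v+2L\tilde t,a\big\rangle+\tfrac12\big\langle(4L^2+Q)a,a\big\rangle,
$$

where

$$2L^2+Q=I+4LH,\qquad4L^2+Q=I+4L-2L^2\preceq I+4L.$$

Take the expectation over $\eta_k$. By (2.6), (3.3), (3.5) and (3.7), the first term becomes

$$
-\|\tilde v\|_S^2-4d\|H\tilde v\|^2-2d\langle\tilde t,H\tilde v\rangle\le-\|\tilde v\|_S^2-2d\|H\tilde v\|^2+2d\|r\|\|H\tilde v\|.
$$

By (3.3) and (2.6), the second term has expectation at most

$$\tfrac12\mathbb E\|A\delta\|^2+2d\,\mathbb E\|\delta\|_M^2\le\big(\tfrac\omega2+2\nu d\big)\|\tilde v\|_S^2.$$

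Apply $\mathbb E^k$, add (3.6), and use $8\|r\|\|H\tilde v\|-2\|H\tilde v\|^2\le8\|r\|^2$. This proves (3.4). ∎

We combine the two functions in

$$\mathcal E=\Phi+\frac{2-\rho}{28d}\,U.$$

**Proposition 1.** *Assume (2.1) and (2.3), and normalize at a point of $\mathbb F$.*

(i) *For all $u$, $\mathcal E(u)\ge\frac13\|u\|^2_{\mathbf M}$. If $A^*v=0$, then also $\mathcal E(u)\le\|u\|^2_{\mathbf M}$.*

(ii) *For all $k$,*

$$
\mathbb E^k\mathcal E(u^{k+1})\le\mathcal E(u^k)-\langle z^k,s^k\rangle-\frac{2-\rho}{14}\|r^k\|^2-\frac\nu{14}\mathbb E^k\|\tilde v^k\|_S^2.
$$

*Proof.* (i) Since $\|w\|^2\le d\|w\|^2_{\mathbf D^{-1}}$, we have $\Phi(u)\ge\frac{1-d}2\|u\|_{\mathbf M}^2$. From $\phi\ge0$, $Q\succeq-L$ and (3.3),

$$U(u)\ge-\tfrac12\|Ax-w\|_L^2\ge-\|Ax\|_L^2-\|w\|^2\ge-d\|u\|^2_{\mathbf M}.$$

The lower bound follows because $\frac9{20}-\frac1{14}>\frac13$.

If $A^*v=0$, then $Lv=v$, $Qv=-v$ and $\|w\|^2=\|Ax\|^2+\|v\|^2$. Hence $\Theta(u)\le0$, and (2.7) gives

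$$U(u)\le\tfrac12\|Ax+v\|^2-\tfrac12\|v\|^2\le\tfrac12\|w\|^2.$$

Therefore $\mathcal E(u)\le(\frac12+\frac1{28})\|u\|_{\mathbf M}^2$.

(ii) Condition (2.3) yields $11d+6d^2\le12d$ and $\frac{2-\omega}2-2\nu d\ge\frac25(2-\omega)$. Add $\frac{2-\rho}{28d}$ times (3.4) to (3.2). The coefficient of $\|r^k\|^2$ is at most

$$(2-\rho)\Big(\frac{12}{28}-\frac12\Big)=-\frac{2-\rho}{14}.$$

The coefficient of $\mathbb E^k\|\tilde v^k\|_S^2$ is at most

$$\frac\nu2-\frac{(2-\omega)(2-\rho)}{70d}\le\frac\nu2-\frac{4\nu}7=-\frac\nu{14}.$$

This proves (ii). ∎

Taking expectations and summing, we obtain for the normalized problem

$$
\begin{gathered}
\sup_k\mathbb E\|u^k\|_{\mathbf M}^2\le3\,\mathcal E(u^0),\\
\sum_{k\ge0}\mathbb E\Big[\langle z^k,s^k\rangle+\frac{2-\rho}{14}\|r^k\|^2+\frac\nu{14}\|\tilde v^k\|_S^2\Big]\le\mathcal E(u^0).
\end{gathered}\tag{3.8}
$$

The next proof adapts the stochastic Opial argument of [6] to the nonquadratic function $\mathcal E$.

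**Theorem 1.** *Assume (2.1) and (2.3), and let $\sigma,\tau>0$ be arbitrary. The iterates of DSPDR are bounded in mean square. There is a random saddle point $(x^{**},y^{**})$ of (1.1) such that, almost surely,*

$$
(x^k,y^k)\rightharpoonup(x^{**},y^{**}),\qquad(x^k_{\rm test},y^k_{\rm test})\rightharpoonup(x^{**},y^{**}),
$$

$$
(\bar x^k,\bar y^k)\rightharpoonup(x^{**}+\sigma\mathcal K^*y^{**},\ y^{**}-\tau\mathcal Kx^{**}).
$$

*Proof.* Mean-square boundedness is part of (3.8).

Let $\Xi$ denote the function $\Phi+\frac{2-\rho}{28d}U$ of the original, unnormalized problem. Its gradient is Lipschitz. For $u^*\in\mathbb F$, let $\mathcal E_{u^*}(u)$ be the value at $u-u^*$ of the function $\mathcal E$ of the problem normalized at $u^*$. The normalized envelope is

$$\phi(w^*+2v^*+\cdot)-\phi(w^*+2v^*)-\langle v^*,\cdot\rangle .$$

Also $v^*=\nabla\phi(w^*+2v^*)$ and $Lv^*=v^*$. All other terms of $\Xi$ are quadratic forms, so

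$$
\mathcal E_{u^*}(u)=\Xi(u)-\Xi(u^*)-\langle\nabla\Xi(u^*),u-u^*\rangle.\tag{3.9}
$$

By Proposition 1 and (2.7), $\mathcal E_{u^*}(u^k)$ is a nonnegative supermartingale and converges almost surely. In particular, $(u^k)$ is almost surely bounded.

Apply this to all $u^*$ in a countable dense subset of $\mathbb F$, and subtract two instances of (3.9). On one event of probability one, the sequence

$$
\langle\nabla\Xi(u_1)-\nabla\Xi(u_2),u^k\rangle\tag{3.10}
$$

converges for all $u_1,u_2$ in that subset. By boundedness of $(u^k)$ and continuity of $\nabla\Xi$, it then converges for all $u_1,u_2\in\mathbb F$.

By (3.8), $r^k\to0$ and $A^*\tilde v^k\to0$ almost surely. Hence $s^k-v^k\to0$ and $A^*s^k\to0$. The operator

$$(x,s)\mapsto\big(A^*s,\ \partial h^*(s)-Ax\big)$$

is maximal monotone, and its value at $(x^k,s^k)$ contains $(A^*s^k,r^k)$. Its graph is sequentially weak-strong closed. Thus every weak cluster point of $(u^k)$ lies in $\mathbb F$.

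If $u_1,u_2$ are two such cluster points, convergence of (3.10) gives

$$
0=\langle\nabla\Xi(u_1)-\nabla\Xi(u_2),u_1-u_2\rangle=\mathcal E_{u_1}(u_2)+\mathcal E_{u_2}(u_1)\ge\tfrac23\|u_1-u_2\|_{\mathbf M}^2.
$$

So $u^k$ converges weakly to some $u^{**}\in\mathbb F$, which is measurable by separability. Then $z^k\rightharpoonup Ax^{**}$ and $s^k\rightharpoonup v^{**}$. Almost surely every block is active infinitely often, so the stored transitional variables converge as well. ∎

**Remark 1.** The theorem also covers the classical DR iteration with an inexact inner solver. Let $\omega=\rho_j=1$, and activate all blocks together with probability $1/(40\nu)$. Each linear system is then treated by a geometrically distributed number of warm-started solver steps, with mean $40\nu$. This budget suffices however ill-conditioned $T$ is.

*Table 1. Linear steps for which DR with sampled blocks converges without error control.*

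| Linear step | Restriction on $\rho_jp_j$ | Reference |
|---|---|---|
| Exact | None | [6] |
| Deterministic, $M\succeq T$ | None | [9] |
| Deterministic, $M\succeq T/\omega$ with $\omega<2$ | (2.3) with $\nu=1$ | Theorem 1 |
| Random, satisfying (2.1) | (2.3) | Theorem 1 |

## 4 Sublinear convergence of DSPDR for restricted primal-dual gap and primal error

For a nonempty bounded set $\mathbb B\subset\operatorname{dom}\mathcal F\times\prod_i\operatorname{dom}\mathcal G_i$, put

$$\mathfrak G_{\mathbb B}(x,y)=\sup_{(x',y')\in\mathbb B}\big[\mathcal L(x,y')-\mathcal L(x',y)\big].$$

As in [1, 9], we take the expectation after the supremum and control the sampling errors by martingales. The treatment of the stored transitional variables follows the idea of [9].

**Lemma 3.** *Under (2.1) and (2.3), the partial sums of $\sum_kr^k$ and $\sum_kA^*v^k$ are bounded in $L^2$. If $A^*v^0=0$, then for every $u^*\in\mathbb F$ and every $K$,*

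$$
\mathbb E\Big\|\sum_{k<K}r^k\Big\|_{\mathbf D}\le\frac{10}{\sqrt{2-\rho}}\,\|u^0-u^*\|_{\mathbf M}.\tag{4.1}
$$

*Proof.* Normalize at $u^*$. By (2.5),

$$
\mathbf D\sum_{k<K}r^k=w^K-w^0-\sum_{k<K}(\mathbf D_k-\mathbf D)r^k,
$$

$$
\sum_{k<K}A^*v^k=A^*(w^K-w^0)-M(x^K-x^0)+M\sum_{k<K}\big(\delta^k+M^{-1}A^*\tilde v^k\big).
$$

The last sum in each line is a martingale. The increments satisfy

$$
\mathbb E\|(\mathbf D_k-\mathbf D)r^k\|^2_{\mathbf D^{-1}}\le2\,\mathbb E\|r^k\|^2,\qquad\mathbb E\|\delta^k+M^{-1}A^*\tilde v^k\|_M^2\le\nu\,\mathbb E\|\tilde v^k\|_S^2.
$$

So (3.8) proves the first claim.

If $A^*v^0=0$, then $\mathcal E(u^0)\le\|u^0\|^2_{\mathbf M}$. Measure the first identity in the $\mathbf D^{-1}$ norm. The left side of (4.1) is then at most

$$\Big(\sqrt3+1+\sqrt{28/(2-\rho)}\Big)\|u^0\|_{\mathbf M},$$

which implies (4.1). ∎

**Theorem 2.** *Assume (2.1) and (2.3). For each $\mathbb B$ as above there is a constant $C_{\mathbb B}$ such that, for all $K\ge1$,*

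$$\mathbb E\,\mathfrak G_{\mathbb B}\Big(\frac1K\sum_{k<K}(x^k_{\rm test},y^k_{\rm test})\Big)\le\frac{C_{\mathbb B}}K.$$

*Proof.* For $q=(x,\sqrt{\sigma/\tau}\,y)$, define

$$
\psi(q)=h_0(q_0)+\sum_{i\ge1}h_i^*(q_i),\qquad\mathcal Aq=\Big(\sum_{i\ge1}A_i^*q_i,\,-A_1q_0,\dots,-A_nq_0\Big).
$$

Then

$$\sigma\big[\mathcal L(x,y')-\mathcal L(x',y)\big]=\psi(q)-\psi(q')-\langle\mathcal Aq,q'\rangle.$$

Normalization replaces $\psi$ with $\psi(q^*+\cdot)-\psi(q^*)+\langle\mathcal Aq^*,\cdot\rangle$. Since $\mathcal A$ is skew, it leaves the gap unchanged. We therefore assume that the problem is normalized.

Put $q^k=(z_0^k,s_1^k,\dots,s_n^k)$ and $g^k=(s_0^k,z_1^k,\dots,z_n^k)$. Let $\hat q^k$ be the stored transitional variables in the scaling of $q$, with $\hat q^{-1}=q^0$. Convexity and the Fenchel–Young inequality bound $\sigma K$ times the gap of the average at $q'$ by

$$
\sum_{k<K}\big[\psi(\hat q^k)+\psi^*(g^k)\big]-\Big\langle\sum_{k<K}(g^k+\mathcal Aq^k)-\mathcal A\sum_{k<K}(q^k-\hat q^k),\,q'\Big\rangle.
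$$

As $q'$ ranges over a bounded set, it suffices to bound the three sums in $L^1$, uniformly in $K$.

For the first sum, $\psi(q^k)$ and $\psi^*(g^k)$ are nonnegative and add up to $\langle z^k,s^k\rangle$. Their expectations are summable by (3.8). For each block $\psi_j$ of $\psi$,

$$\mathbb E\psi_j(\hat q_j^k)=p_j\,\mathbb E\psi_j(q_j^k)+(1-p_j)\,\mathbb E\psi_j(\hat q_j^{k-1}),$$

so $\mathbb E\psi(\hat q^k)$ is summable too.

For the second sum, the components of $g^k+\mathcal Aq^k$ are $A^*v^k-A^*r^k$ and $r_i^k-A_ir_0^k$. Lemma 3 applies.

For the third sum, note that $q^k$ is a nonexpansive function of $2Ax^k-w^k$. By (2.6) and (3.8), it is bounded in $L^2$ and $\sum_k\mathbb E\|q^{k+1}-q^k\|^2<\infty$. Put $e^k=q^k-\hat q^{k-1}$. Then $e_j^{k+1}=(1-\chi_{k,j})e_j^k+q_j^{k+1}-q_j^k$, which gives

$$\|e_j^{k+1}\|_{L^2}\le\sqrt{1-p_j}\,\|e_j^k\|_{L^2}+\|q_j^{k+1}-q_j^k\|_{L^2}.$$

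Hence $\sum_k\mathbb E\|e^k\|^2<\infty$. Finally, $\hat q_j^k-\hat q_j^{k-1}=\chi_{k,j}e_j^k$ implies

$$
\sum_{k<K}(q_j^k-\hat q_j^k)=\Big(\frac1{p_j}-1\Big)(q_j^K-e_j^K-q_j^0)-\frac1{p_j}\sum_{k<K}(\chi_{k,j}-p_j)e_j^k.
$$

The first term is bounded in $L^2$, and the second is an $L^2$-bounded martingale. ∎

For Lipschitz functions we give the constant explicitly.

**Theorem 3.** *Assume (2.1), (2.3) and $Tx^0=\bar x^0-\sigma\mathcal K^*\bar y^0$, which holds for the zero initialization. Let $\mathcal F$ be $\ell_0$-Lipschitz and each $\mathcal G_i^*$ be $\ell_i$-Lipschitz. For $u^*\in\mathbb F$, put*

$$R=\|u^0-u^*\|_{\mathbf M},\qquad\Lambda^2=\frac{\sigma^2\ell_0^2}{\rho_0p_0}+\frac\sigma\tau\sum_{i=1}^n\frac{\ell_i^2}{\rho_ip_i}.$$

*Then $x_K=\frac1K\sum_{k<K}x^k$ satisfies*

$$\mathbb E\,\mathcal P(x_K)-\mathcal P(x^*)\le\frac1{\sigma K}\Big(R^2+\frac{20R\Lambda}{\sqrt{2-\rho}}\Big).$$

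*Proof.* The condition on the initial point says that $A^*v^0=0$. The Lipschitz constants of $h_0$ and $h_i$ are $\sigma\ell_0$ and $\sqrt{\sigma/\tau}\,\ell_i$, and normalization at most doubles them. Since $A^*v^*=0$, the normalized value $h(Ax_K)$ is $\sigma$ times the primal error.

Let $z_K$ and $r_K$ be the averages of $z^k$ and $r^k$, so that $Ax_K=z_K-r_K$. By the Cauchy–Schwarz inequality, convexity and (2.7),

$$h(Ax_K)\le h(z_K)+2\Lambda\|r_K\|_{\mathbf D}\le\frac1K\sum_{k<K}\langle z^k,s^k\rangle+2\Lambda\|r_K\|_{\mathbf D}.$$

Now apply (3.8), the bound $\mathcal E(u^0)\le R^2$, and (4.1). ∎

## 5 Necessity of the sampling condition and of convexity

Both mean-square counterexamples use the following observation. Let $V$ be a quadratic form on a finite-dimensional state space with $V(u^0)>0$. Suppose that, for some $c>0$,

$$
\mathbb E^kV(u^{k+1})-V(u^k)\ge c\|u^k\|^2\quad\text{for all }k.\tag{5.1}
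$$

Since $V\le C\|\cdot\|^2$ for some $C>0$, we get $\mathbb EV(u^k)\ge(1+c/C)^kV(u^0)$. Hence $\mathbb E\|u^k\|^2$ grows exponentially.

**Proposition 2.** *Let $\mathbb X=\mathbb R^m$, $n=m$, $\mathcal K_ix=x_i$, $\mathcal G_i=0$ and $\mathcal F=\frac1{2\sigma}\|\cdot\|^2$. The only saddle point is zero. Use the coordinate relaxation (2.2), so that $\nu=m$.*

(i) *Suppose that*

$$
2(\nu+\omega-2)\,\rho_1p_1>(2-\omega)(2-\rho_1).\tag{5.2}
$$

*For all sufficiently large $\sigma\tau$, there is an initial point for which $\mathbb E\|u^k\|^2$ grows exponentially.*

(ii) *Suppose that $\omega=\rho_1=1$, $\sigma\tau=2$ and $(\nu-1)p_1\ge9$. There is an initial point for which $\|x^k\|$ grows exponentially almost surely.*

*Proof.* Take $\bar x^0=0$. Then $\bar x^k=0$ for all $k$. Put

$$\xi=x_1,\qquad\zeta=x_1+\frac{\sigma\bar y_1}{1+\sigma\tau},\qquad\varrho=\frac{\sigma\tau}{1+\sigma\tau}\,\rho_1.$$

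Let $\pi_k=\omega$ if the solver selects the first coordinate, and $\pi_k=0$ otherwise. DSPDR gives

$$
\tilde\zeta^k=\zeta^k+\varrho\chi_{k,1}\xi^k,\qquad\xi^{k+1}=\xi^k-\pi_k\tilde\zeta^k,\qquad\zeta^{k+1}=(1-\pi_k)\tilde\zeta^k.
$$

This is a scalar instance of (2.5) with $A=1$, $v=\zeta$, $z=0$, $r=-\xi$, $S=\omega/m$ and relaxation $\varrho$. Lemma 1 holds for it with equalities.

(i) For large $\sigma\tau$, (5.2) remains true with $\varrho$ in place of $\rho_1$. We can then choose $\lambda$ with

$$\frac{2-\varrho}{2\varrho p_1}<\lambda<\frac{\nu+\omega-2}{2-\omega}.$$

By (3.1) and (3.2), the expected increment of $V=\Phi+\lambda\Theta$ is

$$
\Big(\lambda\varrho p_1-\frac{2-\varrho}2\Big)\xi^2+\frac{\nu+\omega-2-\lambda(2-\omega)}2\cdot\frac\omega m\,\mathbb E^k\tilde\zeta^2.
$$

Both coefficients are positive, and $\mathbb E^k\tilde\zeta^2\ge(\zeta+\varrho p_1\xi)^2$. Thus (5.1) holds for the scalar system. Also $V>0$ at $\xi=\zeta=1$, where $w=0$.

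(ii) Here $\varrho=\frac23$. Start from $\xi^0=1$ and $\zeta^0=0$. Each selection of the first coordinate resets $\zeta$ to zero and multiplies $\xi$ by $1-\frac23N$. Here $N$ is the number of activations of the first dual block since the previous selection. These numbers are i.i.d.

We have $|1-\frac23N|\ge\frac13$ for every integer $N\ge0$, and $|1-\frac23N|\ge3$ for $N\ge6$. Consider an iteration in which the first dual block or the first coordinate is selected. The conditional probability that only the dual block is selected is

$$\frac{(m-1)p_1}{(m-1)p_1+1}\ge0.9.$$

So $\mathbb P(N\ge6)\ge0.9^6>\frac12$, and hence $\mathbb E\log|1-\frac23N|>0$. The strong law of large numbers gives the claim. ∎

Take all $\rho_j$ equal and all $p_j$ equal, and let $m\to\infty$ in (i). For every $\omega,\rho\in(0,2)$, the mean-square bound in Theorem 1 then fails if $\frac1{40}$ is replaced by a number above $\frac12$. For $\nu=\rho_1=p_1=1$, (5.2) reads $\omega>\frac43$, in agreement with [16].

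By (ii), almost sure convergence fails if $\frac1{40}$ is replaced by $10$. In particular, the unsampled and unrelaxed method can diverge with one coordinate step per iteration as soon as $m\ge10$.

The proof of Lemma 2 uses that the resolvent of $\partial h$ is a gradient. The next result shows that monotonicity alone is not enough.

**Proposition 3.** *Let $\mathbb X=\mathbb R^4$ and $\mathcal K=0$. Replace $\sigma\partial\mathcal F$ by a skew-symmetric matrix $J$ with $J^2=-I$, and use (2.2), so that $\nu=4$. For arbitrary $\rho_0\in(0,2)$ and $p_0\in(0,1]$, put $\theta=\frac12p_0\rho_0(2-\rho_0)$. If $0<\omega<\theta^2/4$, then $\mathbb E\|u^k\|^2$ grows exponentially for some initial point.*

*Proof.* The dual variables decouple and we omit them. Then $A=I$, $S=\frac\omega4I$ and $s=Jz$. Since $(I+J)^{-1}=\frac12(I-J)$,

$$r=-Jx-\tfrac12(I-J)w.$$

The proof of Lemma 1 is purely algebraic and remains valid, with equalities. As $\langle z,s\rangle=0$, it gives

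$$\mathbb E^k\Phi(u^{k+1})-\Phi(u^k)\ge-\|r^k\|^2+\mathbb E^k\|\tilde v^k\|_S^2.$$

After the resolvent step the residual is $\tilde r^k=\big(I-\frac12\rho_0\chi_{k,0}(I-J)\big)r^k$, so $\mathbb E^k\|\tilde r^k\|^2=(1-\theta)\|r^k\|^2$. After the linear step it is $r^{k+1}=\tilde r^k-J\delta^k$. By (2.6), Young's inequality and $\theta\le\frac12$,

$$
\begin{aligned}
\mathbb E^k\|r^{k+1}\|^2&\le\Big(1+\frac\theta2\Big)\mathbb E^k\|\tilde r^k\|^2+\Big(\frac\omega{2\theta}+\omega\Big)\mathbb E^k\|\tilde v^k\|_S^2\\
&\le\Big(1-\frac\theta2\Big)\|r^k\|^2+\frac\omega\theta\,\mathbb E^k\|\tilde v^k\|_S^2.
\end{aligned}
$$

The expected increment of $V=\Phi-\frac4\theta\|r\|^2$ is therefore at least

$$\|r^k\|^2+\Big(1-\frac{4\omega}{\theta^2}\Big)\|v^k-\rho_0p_0r^k\|_S^2.$$

This form is positive definite, because $v=r=0$ forces $w=x$ and $(I+J)x=0$. So (5.1) holds.

Finally, take $x^0\ne0$ and $w^0=(I-J)x^0$. Then $r^0=0$ and

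$$V(u^0)=\frac12\Big(\frac4\omega+\frac2{\rho_0p_0}-1\Big)\|x^0\|^2>0,$$

which completes the proof. ∎

Since $\rho_0p_0$ can be arbitrarily small, Theorem 1 is false for monotone inclusions with any positive constant in (2.3).

## 6 Examples of random preconditioners

To compare solvers, take $\omega=\rho_j=1$ and $p_j=1/(40\nu)$. Call $40\nu$ iterations an epoch, so that each resolvent is evaluated once per epoch on average. After $N$ epochs, Theorem 3 bounds the expected primal error by

$$
\frac{R_0^2+20R_0\Lambda_0}{\sigma N},\qquad R_0^2=\|w^0-w^*\|^2+\frac{\|x^0-x^*\|_M^2}{40\nu},\qquad\Lambda_0^2=\sigma^2\ell_0^2+\frac\sigma\tau\sum_i\ell_i^2.\tag{6.1}
$$

The solver enters only through the operator $M/\nu$. For a feasible deterministic preconditioner the corresponding operator is $M-T$ [4].

### 6.1 Randomized Gauss–Seidel and Schwarz steps

For (2.2) with $\omega=1$, we have $M/\nu=\operatorname{diag}T$. If $y=\bar y+\tau\mathcal Kx$ is kept in memory, the required residual entry is

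$$\bar x_l-x_l-\sigma\langle\mathcal Ke_l,y\rangle.$$

A linear step thus uses one column of $\mathcal K$, and a resolvent step does not use $\mathcal K$. An epoch makes $40$ passes over $\mathcal K$ on average, whatever $m$ and $n$ are.

For $\mathcal K=(1,\dots,1)\in\mathbb R^{1\times m}$ and $\sigma\tau=1$, we get $M/\nu=2I$. A feasible Richardson or damped Jacobi preconditioner for the same system must be at least $(m+1)I$.

More generally, let $\mathbb X=\mathbb X_1+\dots+\mathbb X_m$ with closed subspaces that may overlap [14, 15]. Let $C_lg$ minimize $\frac12\|x\|_T^2-\langle g,x\rangle$ over $\mathbb X_l$. Then $C_l\succeq0$ and $C_lTC_l=C_l$. By the open mapping theorem, $\sum_lC_l$ is strongly positive.

Take $B_k=\omega C_l$ with $l$ uniform, so that $M^{-1}=\frac\omega m\sum_lC_l$. From $C_l\preceq\frac m\omega M^{-1}$ we get $C_lMC_l\preceq\frac m\omega C_l$. Hence (2.1) holds with $\nu=m$, with no assumption on the overlap.

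### 6.2 Determinantal block Gauss–Seidel steps

Let $\mathbb X=\mathbb R^m$, and let $t_1\ge\dots\ge t_m$ be the eigenvalues of $T$. Choose an integer $1\le b<m$ and a number $\lambda\ge\frac1m\sum_{j>b}t_j$. Put $T'=T+\lambda I$ and $\mu=m\lambda/b$.

Draw $\Gamma\subset\{1,\dots,m\}$ with probability proportional to $\det(T'_{\Gamma\Gamma}/\mu)$. Let $B_k$ be $(T'_{\Gamma\Gamma})^{-1}$, extended by zeros. This sampling is from [18], and the use of regularization to control $\nu$ is from [8].

Differentiating $\det(I+X)=\sum_\Gamma\det X_{\Gamma\Gamma}$ at $X=T'/\mu$ gives the identity $\mathbb EB_k=(T'+\mu I)^{-1}$ of [18]. Thus $M=T'+\mu I\preceq(1+m/b)T'$. Since $B_kT'B_k=B_k$, assumption (2.1) holds with

$$\omega=1,\qquad\nu=1+\frac mb,\qquad M=T+\nu\lambda I.$$

The expected block size is

$$\operatorname{tr}\big(T'(T'+\mu I)^{-1}\big)\le b+\frac{2m\lambda}\mu=3b.$$

An epoch therefore updates $\mathcal O(m)$ coordinates on average, as in Section 6.1, although there are $2^m$ possible blocks. Under the initialization of Theorem 3 we have $\|x^0-x^*\|_T\le\|w^0-w^*\|$. So (6.1) holds with

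$$R_0^2\le2\|w^0-w^*\|^2+\frac\lambda{40}\|x^0-x^*\|^2.$$

The term due to inexactness does not involve the $b$ largest eigenvalues of $T$. This count of updated coordinates leaves out the cost of sampling and of the local solves.

### 6.3 Full sweeps

A deterministic self-adjoint preconditioner with $M\succeq T/\omega$ satisfies (2.1) with $\nu=1$. In finite dimension, this covers every convergent symmetric stationary iteration.

A single forward Gauss–Seidel sweep in $\mathbb R^m$ is also admissible if its order is random and the law of the order is invariant under reversal. Reversing the order transposes $B_k$, so $\mathbb EB_k$ is symmetric. The identity

$$B_k^*TB_k=B_k+B_k^*-B_k^*(\operatorname{diag}T)B_k$$

gives $0\prec\mathbb E B_k^*TB_k\prec2\,\mathbb EB_k$. Hence (2.1) holds for some $\omega<2$ and $\nu<\infty$, which in this example may depend on $T$.

## 7 Conclusion

The feasible preconditioner of the stochastic DR method can be replaced by one step of any randomized solver satisfying (2.1), for arbitrary step sizes. The resolvents must then be sampled, or under-relaxed, to a rate of order $(2-\omega)(2-\rho)/\nu$. This order is optimal, and the result depends on convexity rather than on monotonicity alone.

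The best constant in (2.3) lies between $\frac1{40}$ and $\frac12$, and we have not determined it. We have also not treated variable relaxation parameters, or solvers whose random choices depend on the active dual block.
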